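\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\V}{\mathbf{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\al}{\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\y}{\mathbf{y}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}
\title{Large deviations of linear eigenvalue statistics of a tensor model of sample covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Let $M_n=\sum_{\al=1}^m Y_\al Y_\al^T$, where the $Y_\al$ are tensor products of a fixed number $k\ge2$ of independent vectors uniformly distributed on $S^{n-1}$, and $m/n^k\to c>0$. When $s\mapsto\varphi(s^2)$ is convex and subquadratic, we compute the rate of the lower large deviations of $\Tr\varphi(M_n)$. The speed is $n^{k+1}$, and the rate is attained by letting a part of the trace condense on few large eigenvalues. For smooth sublinear $\varphi$ that are not affine on the Marchenko--Pastur interval, we show that a deviation of absolute size at least $t$ from the mean has probability $\exp\{-\Theta(\min(t^2,nt))\}$ for $C\le t\le n^k/C$. The rate is Gaussian for $1\ll t\ll n$. For $t=sn$ with $s$ small it is given by an explicit function, which is in general not quadratic.
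\end{abstract}

\section{Introduction: Model and Main Results}

Fix $k\ge 2$. For $n\in\mathbb N$ put $N=n^k$, and let $m=m(n)$ satisfy $m/N\to c\in(0,\infty)$. We study the $N\times N$ matrix
\begin{equation}\label{M}
M=M_n=\sum_{\al=1}^m Y_\al Y_\al^T,\qquad Y_\al=\y_\al^{(1)}\otimes\dots\otimes\y_\al^{(k)},
\end{equation}
where all $\y_\al^{(j)}$ are independent and uniform on $S^{n-1}$. The normalized counting measure $\nu_n$ of its eigenvalues converges weakly in probability to the Marchenko--Pastur law $\nu$ \cite{AHH,Ly}. This law has mean $c$, a density on $[(1-\sqrt c)^2,(1+\sqrt c)^2]$ and an atom $(1-c)_+$ at zero. Its Stieltjes transform $f$ solves
\begin{equation}\label{MP}
zf=-1+c-\frac{c}{1+f}.
\end{equation}
We are interested in the linear eigenvalue statistics
\[
F=F[\varphi]=\Tr\varphi(M_n),\qquad F^\circ=F-\E F .
\]

For $k=2$ and more general factors, Lytova \cite{Ly} proved a central limit theorem (CLT) for $F^\circ/\sqrt n$. Her limiting variance vanishes for factors uniform on the sphere. Dembczak-Ko\l odziejczyk and Lytova \cite{DKL} showed that in this case resolvent traces have variance of order one, and Dembczak-Ko\l odziejczyk \cite{DK} proved that they are asymptotically Gaussian when $\Im z$ is large. Thus $M_n$, which is built from only $O(nN)$ random variables, fluctuates as little as a Wishart matrix built from $O(N^2)$ of them.

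We ask how far into the tails this rigidity persists, and what happens when it breaks down. For Wishart matrices, smooth statistics satisfy the bound $Ce^{-t^2/C}$ for all $t$ \cite{GZ}, and the counting measure has large deviations at speed $N^2$ \cite{BAG,HP}. The latter result uses the explicit law of the eigenvalues. Without such a formula, exact rates are known mainly for independent entries with tails heavier than Gaussian \cite{BC,Gr}. For the model (\ref{M}), the method of \cite{GZ} gives only $Ce^{-nt^2/(CN)}$. The recent local laws for dependent coordinates \cite{FMPW} require a concentration of quadratic forms that tensor products do not have. We know of no earlier sharp deviation estimates for linear statistics of (\ref{M}).

For $0\le\sigma\le1$, let $\nu^\sigma$ be the image of $\nu$ under $x\mapsto\sigma^2x$, and put
\[
H(\sigma)=\int\varphi\,d\nu^\sigma .
\]
Our first result gives exact rates for deviations of order $N$.

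\begin{thm}\label{t1}
Let $h$ be an even convex function with $h(s)=o(s^2)$ at infinity, and let $\varphi(x)=h(\sqrt x)$. Let $\sigma\in(0,1)$ satisfy $H(\sigma)>H(0)$.

(i) We have
\[
\lim_{n\to\infty}\frac1{nN}\log\PP\{F\le NH(\sigma)\}=c\log\sigma .
\]

(ii) If $h$ is strongly convex on every bounded interval, then, conditionally on this event, $\nu_n\to\nu^\sigma$ weakly in probability.

(iii) Let $d_L$ be the L\'evy distance. For every $\sigma\in(0,1)$, the upper and lower limits of $(nN)^{-1}\log\PP\{d_L(\nu_n,\nu^\sigma)<\eps\}$ both tend to $c\log\sigma$ as $\eps\downarrow0$.
\end{thm}

Since $\Tr M_n=m$, in the situation of (ii) a fraction $1-\sigma^2$ of the trace is carried by $o(N)$ large eigenvalues.

To treat smaller deviations we need regularity of the test function.

\medskip\noindent
\textbf{Condition A.} The function $\varphi:\R\to\R$ is smooth, and for some $\beta<1$ we have $|\varphi^{(j)}(x)|\le C_j(1+|x|)^{\beta-j}$ for all $j\ge0$.

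\medskip
Only the values on $[0,\infty)$ affect $F$. The condition covers the real and imaginary parts of $r_z(x)=(x-z)^{-1}$, $z\notin\R$, as well as $\log(x+a)$ and $(x+a)^p$ with $a>0$, $p<1$. Put
\begin{align}
a_j&=a_j[\varphi]=\frac2\pi\int_0^\pi\varphi(1+c+2\sqrt c\cos\vartheta)\cos j\vartheta\,d\vartheta,\notag\\
V&=\frac12\sum_{j\ge2}ja_j^2+\frac{3^k-3}{2}\,a_2^2,\notag\\
\Lambda(\theta)&=\frac{V\theta^2}{2}-\frac k4\Big(\log(1-2a_2\theta)+2a_2\theta+2a_2^2\theta^2\Big),\qquad 2a_2\theta<1,\label{Lambda}
\end{align}
and let $I(s)=\sup_\theta\{\theta s-\Lambda(\theta)\}$. Note that $V>0$ unless $\varphi$ is affine on the Marchenko--Pastur interval.

\begin{thm}\label{t2}
Let $\varphi$ satisfy Condition A, with $V>0$. There is $s_0>0$ such that the following holds for $t=t_n\to\infty$.

(i) If $t/n\to0$, then $\log\PP\{\pm F^\circ\ge t\}\sim-t^2/(2V)$.

(ii) If $t/n\to s\in(0,s_0)$, then $\log\PP\{\pm F^\circ\ge t\}\sim-n^2I(\pm s)$.

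(iii) If $s\mapsto\varphi(s^2)$ is convex, $t/n^{k-1}\to\infty$ and $t/N\to0$, then
\[
\log\PP\{F^\circ\le-t\}\sim-\frac{c\,nt}{2\int x\varphi'(x)\,d\nu(x)} .
\]
\end{thm}

Finally, we determine the order of the two-sided tail on all scales.

\begin{thm}\label{t3}
Let $\varphi$ satisfy Condition A. There is $C>0$ such that for $n\ge C$ and $t>0$
\[
\PP\{|F^\circ|\ge t\}\le2\exp\{-C^{-1}\min(t^2,nt)\}.
\]
If $V>0$, then also
\[
\PP\{|F^\circ|\ge t\}\ge\exp\{-C\min(t^2,nt)\},\qquad C\le t\le N/C .
\]
\end{thm}

\begin{rem}
(i) For $k=2$ and resolvents, $V$ agrees with the covariance in \cite{DK} with unit weights. The Gaussian rate suggested by that CLT is therefore valid for all $1\ll t\ll n$. It fails at $t\asymp n$, already for small $t/n$ if $a_2\ne0$. The logarithm in (\ref{Lambda}) is produced by the $k$ sample covariance matrices of the individual factors.

(ii) The matrix $M_n/m$ is the mixture of random product states of \cite{AHH}. For $1/2\le p<1$, its R\'enyi entropy $S_p=(1-p)^{-1}\log\Tr(M_n/m)^p$ has the typical value $S_p^*=\log N+(1-p)^{-1}\log\int(x/c)^pd\nu$. Theorem \ref{t1} gives an exactly linear rate:
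\[
\lim_{n\to\infty}\frac1{mn}\log\PP\{S_p\le S_p^*-x\}=-\frac{1-p}{2p}\,x,\qquad x>0 .
\]

(iii) For $k=2$ and, say, $\varphi(x)=\sqrt{1+x}$, Theorems \ref{t1} and \ref{t2} give the exact lower tail rate for all $1\ll t\le(H(1)-H(0)-\eps)N$, except when $t/n\to s\in[s_0,\infty)$. We do not prove a full large deviation principle for $\nu_n$, and we treat only unit weights in (\ref{M}).
\end{rem}

The proofs rest on one structural fact. The vector $\psi(M)Y_\al$ is a deterministic multiple of $Y_\al$ plus a remainder which is not small, but is nearly orthogonal to \emph{every} product vector (Lemma \ref{l:ent}). For Theorem \ref{t1} we combine this with a sharp transport inequality of Kolesnikov \cite{Ko}, whose cost is additive under tensor products. The passage from transport to deviations follows Marton and Talagrand; see \cite{GL}. The upper bound of Theorem \ref{t3} is an instance of second order concentration \cite{AW,BCG}. For Theorem \ref{t2} we analyse a tilted measure, in the spirit of Johansson \cite{Jo}. The role of partial traces and partial transposes of the resolvent was recognised in \cite{DKL,DK}.

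Section 2 contains the auxiliary estimates, and Sections 3--5 contain the proofs of the theorems.

\section{Notations and preliminary results}

We write $|\cdot|$ for Euclidean and Hilbert--Schmidt norms, $(u,v)=u^Tv$, and $A\lesssim B$ if $A\le CB$ with $C$ independent of $n$. A \emph{product vector} is a tensor product of $k$ unit vectors of $\R^n$, and $e$ denotes a fixed one. A set $S\subset\{1,\dots,k\}$ is \emph{proper} if $0<|S|<k$. For such $S$, let $[v]=[v]_S$ be the vector $v\in\mathbb C^N$ written as an $n^{|S|}\times n^{k-|S|}$ matrix whose rows are indexed by the factors in $S$. Then
\[
\|v\|_\vee:=\sup\{|(u,v)|:\ u\text{ a product vector}\}\le\|[v]_S\|_{op}.
\]

The measure $\PP$ is the uniform measure on the Riemannian product $\Omega=(S^{n-1})^{km}$, and $\nabla$ is the gradient on $\Omega$. The group $O(n)^k$ acts simultaneously on all $Y_\al$. It preserves $\PP$ and $F$, is transitive on product vectors, and commutes only with scalar matrices. We refer to these facts as \emph{invariance}.

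For a fixed $\al$, put $Y=Y_\al$ and $M^\al=M-YY^T$. An upper index $\al$ marks quantities built from $M^\al$, and $\E_\al$, $\V_\al$ refer to the uniform law of $Y$. We identify the tangent space in the variables $\y_\al^{(j)}$ isometrically with a subspace of $\R^N$, and denote the projection onto it by $\Pi$.

We will use that, for a vector-valued polynomial of bounded degree in the factors of $Y$, every $L^p$ norm with $p<\infty$ is bounded by the $L^2$ norm times a constant independent of $n$ (hypercontractivity \cite{Be}). In particular, for any linear map $D$,
\begin{equation}\label{hyp}
(\E_\al|DY|^p)^{1/p}\lesssim|D|/\sqrt N .
\end{equation}

For an $N\times N$ matrix $B$, let $B_S$ be its orthogonal projection onto the span of the matrices $B_1\otimes\dots\otimes B_k$, with $B_j$ symmetric and traceless for $j\in S$ and $B_j=I$ otherwise. Then $(BY,Y)=\sum_S(B_SY,Y)$, and $(B_SY,Y)$ is an eigenfunction of the Laplacian with eigenvalue $-2n|S|$. For a symmetric traceless $n\times n$ matrix, $\E(B_1\y,\y)^2=2\Tr B_1^2/(n(n+2))$. Hence terms with different $S$ are orthogonal, and
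\begin{equation}\label{cov}
\E_\al(B_SY,Y)(B'Y,Y)=\frac1N\Big(\frac2{n+2}\Big)^{|S|}\Tr B_SB'_S .
\end{equation}
For symmetric $B$ it also follows that
\begin{equation}\label{grad}
4\E_\al|\Pi BY|^2=\E_\al|\nabla_\al(BY,Y)|^2\le2kn\,\V_\al(BY,Y).
\end{equation}

Writing $\psi(x)=\int e^{itx}\hat\psi(t)dt$, we introduce the seminorm
\[
\|\varphi\|=\int(1+|t|)^3|\widehat{\varphi'}(t)|\,dt+\sup_x|x\varphi''(x)| .
\]
Under Condition A, the pieces of a smooth dyadic decomposition of $\varphi$ have seminorms $O(2^{l(\beta-1)})$. So $\|\varphi\|<\infty$, and $\varphi$ is a limit of functions in $C_c^\infty$. For $\varphi\in C_c^\infty$ and the Poisson kernel $P_\eta$, we have $\|\varphi*P_\eta-\varphi\|\to0$ as $\eta\downarrow0$. For the second term of the seminorm this follows from
\[
x(\varphi''*P_\eta)=(x\varphi'')*P_\eta+\varphi''*(xP_\eta),\qquad\|xP_\eta\|_{L^2}\lesssim\sqrt\eta .
\]
Taking Riemann sums, we see that every $\varphi$ satisfying Condition A is a limit of finite combinations of the $r_z$. Since $r_z=-\partial_z\log(x-z)$, it is also a limit of real functions
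\begin{equation}\label{logs}
\varphi(x)=\sum_{l=1}^Lc_l\log(x-z_l),\qquad z_l\notin\R .
\end{equation}

Let $X$ be the matrix with columns $Y_\al$, and regard $F$ as a function of $X$. Up to an additive constant, $F=\frac12\Tr h(\widehat X)$, where $h(s)=\varphi(s^2)$ and $\widehat X$ is the symmetric matrix with off-diagonal blocks $X$, $X^T$. So $F$ is convex in $X$ if $h$ is convex. By the divided difference formula, its Euclidean Hessian is bounded by $\sup|h''|$. Its Euclidean gradient has columns $2\varphi'(M)Y_\al$. Along a unit speed geodesic of $\Omega$ we have $|\dot X|=1$ and $\sum_\al|\ddot Y_\al|\le k$. Therefore
\begin{equation}\label{hess}
\|\mathrm{Hess}_\Omega F\|_{op}\le(2k+2)\|\varphi\| .
\end{equation}

We call a function or a measure on a product of spheres \emph{even} if it is invariant under the sign change of each coordinate separately. Relative entropy with respect to the uniform measure $\PP$ is denoted by $\Ent$.

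\begin{lem}\label{l:tr}
(i) For an even probability measure $\Q$ on $(S^{n-1})^d$ with finite entropy, there is a coupling $\y\sim\Q$, $\tilde\y\sim\PP$ with all $(\y_i,\tilde\y_i)>0$ and
\[
\tfrac12\E\,\mathrm{dist}(\y,\tilde\y)^2\le\E\sum_{i=1}^d\log\frac1{(\y_i,\tilde\y_i)}\le\frac1n\Ent\Q .
\]

(ii) Let $W$ be smooth and even, with Hessian bounded by $L$. If $|\lambda|L\le n/2$ and $\Q\propto e^{\lambda W}\PP$, then
\[
\log\E e^{\lambda(W-\E W)}\le\frac{\lambda^2}n\E|\nabla W|^2,\qquad\Ent\Q\le\frac{8\lambda^2}n\E|\nabla W|^2 .
\]
\end{lem}

\begin{proof}
The first inequality in (i) is $\cos\vartheta\le e^{-\vartheta^2/2}$ on $[0,\pi/2]$. For $d=1$, the second is Kolesnikov's transport inequality for symmetric measures \cite{Ko}. The successive conditional laws of $\Q$ are symmetric. Coupling them one at a time with the uniform law and using the chain rule for entropy gives (i) for all $d$ (see \cite{GL}).

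For (ii), put $D=\Ent\Q$. Taylor's formula along the coupling gives
\[
D+\log\E e^{\lambda(W-\E W)}=\lambda(\E_\Q W-\E W)\le|\lambda|\Big(\frac{2D}n\E|\nabla W|^2\Big)^{1/2}+\frac D2 .
\]
The logarithm is nonnegative, and both bounds follow.
\end{proof}

For $k=2$, the first bound of the next lemma corresponds to Lemma 2.1(i) of \cite{DK}. We use the Fourier representation as in \cite{LP}.

\begin{lem}\label{l:grad}
We have
\[
\E\V_\al(\psi(M^\al)Y,Y)\lesssim\frac1N\Big(\int(1+|t|)^2|\hat\psi(t)|dt\Big)^2,\qquad\E|\nabla F|^2\lesssim n\|\varphi\|^2 .
\]
\end{lem}

\begin{proof}
Let $U(t)=e^{itM}$. Duhamel's formula reads
\[
U(t)-U^\al(t)=i\int_0^tU^\al(s)YY^TU(t-s)\,ds .
\]
In particular, for any linear map $D$,
\begin{equation}\label{duh}
|DU(t)Y|\le|DU^\al(t)Y|+\Big|\int_0^t|DU^\al(s)Y|\,ds\Big| .
\end{equation}
With (\ref{hyp}), these show that $((U(t)-U^\al(t))e,e)$ has $L^2$ norm $O((1+|t|)^2/N)$. The Efron--Stein inequality gives $\V(U(t)e,e)\lesssim(1+|t|)^4/N$, and the same holds for $U^\al$. By invariance, $(U^\al(t)Y,Y)$ has the law of $(U^\al(t)e,e)$. Integration against $\hat\psi$ proves the first claim.

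By (\ref{grad}) and (\ref{duh}), $\E|\Pi U(t)Y|^2\lesssim(1+|t|)^6n/N$. Since $\nabla_\al F=2\Pi\varphi'(M)Y$, the second claim follows.
\end{proof}

Now introduce the tilted measures
\[
\PP_\lambda\propto e^{\lambda F[\varphi]}\PP,\qquad|\lambda|\le\theta_0n,\qquad\theta_0=\frac1{8(k+1)\|\varphi\|}.
\]
They are invariant under $O(n)^k$ and under permutations of the samples and of the factors. By (\ref{hess}) and the two lemmas,
\begin{equation}\label{lap}
\log\E e^{\lambda F^\circ}\lesssim\lambda^2\|\varphi\|^2,\qquad\E\,\mathrm{dist}(\y,\tilde\y)^2\lesssim\frac{\lambda^2\|\varphi\|^2}n\lesssim n
\end{equation}
for a coupling of $\PP_\lambda$ and $\PP$. In particular $\V F=O(1)$. Taylor's formula along this coupling gives, for any other test function $\chi$,
\begin{equation}\label{resp}
|\E_\lambda F[\chi]-\E F[\chi]|\lesssim|\lambda|\,\|\varphi\|\,\|\chi\| .
\end{equation}

The Ricci curvature of $\Omega$ is $n-2$. By the Bakry--\'Emery criterion \cite{BGL}, for large $n$ the measure $\PP_\lambda$ satisfies the Poincar\'e and logarithmic Sobolev inequalities with constants $O(1/n)$. Let $\xi$ be obtained from $Y$ by choosing a factor at random and replacing it by a uniform unit vector orthogonal to it. Let $\partial$ be the derivative in the tangent direction $\xi$, so that $\partial M=\xi Y^T+Y\xi^T$. For a vector-valued function $W$ of $M$, the Poincar\'e inequality becomes
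\begin{equation}\label{poin}
\E_\lambda|W-\E_\lambda W|^2\lesssim N\,\E_\lambda|\partial W|^2 .
\end{equation}

In the rest of this section $\varphi$ has the form (\ref{logs}), and $\lambda=0$ is allowed. Constants may depend on this representation and on finitely many further nonreal spectral parameters. Put
\begin{gather*}
G=(M-z)^{-1},\qquad g=N^{-1}\Tr G,\qquad f_n=\E g\to f,\\
A=1+(G^\al Y,Y),\qquad Z=(G^\al Y,Y)-g^\al,\qquad Z_S=(G^\al_SY,Y).
\end{gather*}
Since $GX$ is bounded in operator norm, $G$ and $G^\al$ are $O(1)$-Lipschitz on $\Omega$ in the Hilbert--Schmidt norm. The rank one perturbation formula gives
\begin{equation}\label{rank}
G-G^\al=-\frac{G^\al YY^TG^\al}A,\qquad GY=\frac{G^\al Y}A,\qquad\frac1A=1-(GY,Y)=O(1).
\end{equation}
By (\ref{resp}) and (\ref{poin}),
\begin{equation}\label{g}
\E_\lambda|g-f_n|^2+\E_\lambda|g^\al-f_n|^2\lesssim1/N .
\end{equation}

Let $\bar\PP$ be the law under which the samples other than $Y$ have their $\PP_\lambda$ distribution, while $Y$ is uniform and independent of them. Under $\bar\PP$ the vector $\xi$ is also a uniform product vector. We write $W=O_*(\delta)$ if $\bar\E|W|^p\lesssim\delta^p$ for every $p$. All variables below are bounded by a power of $n$.

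\begin{lem}\label{l:cav}
We have $Z=O_*(N^{-1/2})$ and $\nabla_\al Z_S=O_*(\sqrt{n/N})$. For bounded $W$,
\[
\E_\lambda|W|\lesssim(\bar\E|W|^2)^{1/2}+e^{-n}\sup|W| .
\]
\end{lem}

\begin{proof}
By (\ref{cov}), $v=(N\V_\al Z)^{1/2}$ is an $O(n^{-1/2})$-Lipschitz function of the other samples. Lemma \ref{l:grad} and (\ref{lap}) give $\E_\lambda v^2\lesssim1$. By Gaussian concentration under $\PP_\lambda$, outside an event of probability $O(e^{-n})$ we have $v\lesssim1$ for all the spectral parameters considered. The first claims follow from (\ref{grad}) and hypercontractivity.

Next, (\ref{rank}) gives
\begin{equation}\label{gradF}
\nabla_\al F=\sum_lc_l\frac{\nabla_\al Z(z_l)}{A(z_l)} .
\end{equation}
Outside the same event, therefore, $\E_\al|\nabla_\al F|^2\lesssim n/N$. Lemma \ref{l:tr}(ii), applied in the factors of $Y$ with parameter $2\lambda$, yields
\[
\E_\al e^{2\lambda(F-\E_\al F)}\le e^{C\lambda^2/N}\lesssim1,
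\]
because $N\ge n^2$. So the conditional density of $Y$ under $\PP_\lambda$ is bounded in $L^2$, and we conclude by the Cauchy--Schwarz inequality.
\end{proof}

Thus polynomial $O_*$ bounds and convergence in probability pass from $\bar\PP$ to $\PP_\lambda$. We use this without further comment. By (\ref{rank}), $GY$ and $G\xi$ are combinations of $G^\al Y$ and $G^\al\xi$ with bounded coefficients. Hence, if a linear map $D$ does not depend on $Y,\xi$ and $|D|=O_*(\delta)$, then (\ref{hyp}) gives
\begin{equation}\label{probe}
|D(\partial G)e|+|D(G-G^\al)e|\lesssim\sum_{u,u'\in\{Y,\xi\}}|DG^\al u|\,|(G^\al u',e)|=O_*(\delta/N).
\end{equation}

\begin{lem}\label{l:ent}
(i) For proper $S$,
\[
\E_\lambda\|[(G-f_n)e]_S\|_{op}^4\lesssim\frac1n,\qquad\bar\E\|[(G^\al-f_n)u]_S\|_{op}^4\lesssim\frac1n,\quad u\in\{Y,\xi\}.
\]

(ii) Let $\psi$ be continuous on $[0,\infty)$ and vanish at infinity, and put $\mu_\psi=c^{-1}\int x\psi\,d\nu$. For every $\eps>0$,
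\[
\PP\{\|\psi(M)Y-\mu_\psi Y\|_\vee>\eps\}=O(1/n).
\]
\end{lem}

\begin{proof}
Put $v=(G-f_n)e$ and $\rho=[v][v]^*$. The map $u\mapsto[u][v^\al]^*$ has Hilbert--Schmidt norm $O(n^{|S|/2})$. Applying (\ref{probe}) to this map and to the identity, we get
\[
|\partial\rho|\le2\big|[\partial v][v^\al]^*\big|+2|\partial v|\,|v-v^\al|=O_*(n^{|S|/2}/N).
\]
So $\E_\lambda|\rho-\E_\lambda\rho|^2\lesssim n^{|S|}/N\le1/n$ by (\ref{poin}).

Write $e=\bigotimes_je_j$ and $e_S=\bigotimes_{j\in S}e_j$. The matrix $\E_\lambda\rho\ge0$ has bounded trace and commutes with the stabilizer of the $e_j$, $j\in S$. It is therefore scalar on each subspace $\bigotimes_{j\in S}E_j$, where $E_j$ is $\R e_j$ or $e_j^\perp$. All these subspaces except $\R e_S$ have dimension at least $n-1$. Hence
\[
\|\E_\lambda\rho\|_{op}\lesssim1/n+\E_\lambda|Dv|^2,\qquad D=(e_S\otimes I)^T .
\]
Here $|D|^2\le N/n$, so $Dv$ has variance $O(1/n)$ by (\ref{probe}) and (\ref{poin}). Also $\E_\lambda v=(\E_\lambda g-f_n)e=O(N^{-1/2})$ by invariance and (\ref{g}). As $\|[v]\|_{op}^4=\|\rho\|_{op}^2$, the first bound is proved. The second follows by invariance, since $|v-v^\al|=O_*(N^{-1/2})$.

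Take $\lambda=0$. We have $|A-1-f_n|\le\|(G^\al-f_n)Y\|_\vee$, and $f/(1+f)=(1+zf)/c=\mu_{r_z}$ by (\ref{MP}). So (i) and (\ref{rank}) give (ii) for $\psi=r_z$. Combinations of these functions approximate any $\psi$ uniformly on $[0,\infty)$, which proves (ii).
\end{proof}

We will use the notation
\[
w=\frac f{1+f},\qquad\zeta=-\sqrt c\,w,\qquad b=-fw,
\]
and add an index $1$ or $2$ for values at two spectral parameters. Equation (\ref{MP}) implies $z=1+c+\sqrt c(\zeta+\zeta^{-1})$ with $0<|\zeta|<1$, and
\begin{equation}\label{alg}
\frac{f_1-f_2}{z_1-z_2}=\frac{f_1f_2}{1-\zeta_1\zeta_2},\qquad z-\frac c{(1+f)^2}=-\frac f{f'} .
\end{equation}
For $x=1+c+2\sqrt c\cos\vartheta$ we have $z-x=\sqrt c\,\zeta^{-1}(1-\zeta e^{i\vartheta})(1-\zeta e^{-i\vartheta})$. Thus, for $j\ge1$,
\begin{equation}\label{cheb}
a_j[\log(\cdot-z)]=-2\zeta^j/j,\qquad a_j[r_z]=2\partial_z\zeta^j/j .
\end{equation}

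The next lemma shows that the tilt changes the covariance of the quadratic forms through one number only,
\[
q_n=\frac1{cn}\E_\lambda|M_{\{1\}}|^2 .
\]

\begin{lem}\label{l:K}
(i) For proper $S$,
\[
\E_\lambda|(G-bM)_S|^2=o(n^{|S|}),\qquad\E_\lambda|(G-G^\al-bYY^T)_S|^2=o(n^{|S|}/N).
\]

(ii) The sequence $q_n$ is bounded. With $\kappa_n=3^k-3+2k(q_n-1)$,
\[
\sum_{S\ne\emptyset}\Big(\frac2{n+2}\Big)^{|S|}\E_\lambda\Tr G_{1,S}G_{2,S}
=f_1f_2\Big(\frac{2\zeta_1\zeta_2}{1-\zeta_1\zeta_2}+\kappa_n\zeta_1\zeta_2\Big)+o(1).
\]
\end{lem}

\begin{proof}
(i) Taking the partial trace over the factors outside $S$ shows that
\[
|(uv^T)_S|^2\le\frac{n^{|S|}}N\big|[u][v]^T\big|^2 .
\]
By Lemma \ref{l:ent}(i), $A\to1+f$ and $(G^\al\xi,Y)\to0$ in probability. So the matrices
\[
[G^\al Y-fY],\qquad[GY-wY],\qquad[G\xi-f\xi]
\]
tend to zero in probability in operator norm. Their Hilbert--Schmidt norms are bounded. Consequently
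\[
\E_\lambda\big|[G\xi][GY]^T+b[\xi][Y]^T\big|^2\to0,\qquad\E_\lambda\big|[G^\al Y][GY]^T+b[Y][Y]^T\big|^2\to0 .
\]
The second limit is the second claim. The first gives $\E_\lambda|\partial(G-bM)_S|^2=o(n^{|S|}/N)$. Since $(G-bM)_S$ has mean zero by invariance, (\ref{poin}) proves the first claim.

(ii) By (\ref{cov}), Lemma \ref{l:cav} and $|G-G^\al|\lesssim1$, we have $\E_\lambda|G_S|^2\lesssim n^{|S|}$ for $S\ne\emptyset$. Together with (i) and $b\ne0$, this shows that $q_n$ is bounded and that each $S$ with $|S|=1$ contributes $2cb_1b_2q_n+o(1)$ to the sum.

In the coupling (\ref{lap}), the two resolvents are at $L^2$ distance $O(\sqrt n)$. This is $o(n^{|S|/2})$ for $|S|\ge2$, so the remaining terms can be computed with $\lambda=0$. By independence,
\[
\E|M_S|^2=m|(YY^T)_S|^2=\frac mN(n-1)^{|S|} .
\]
Thus each proper $S$ with $|S|\ge2$ contributes $2^{|S|}cb_1b_2+o(1)$.

For the full set we extend Lemma 2.1(iv) of \cite{DK}. Let $B$ be the partial transpose of $G_2$ in a proper set of factors, and put $\tau_n=N^{-1}\E\Tr BG_1$. The identity $G_1M=I+z_1G_1$ gives
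\[
z_1\tau_n+f_2=\frac mN\E(BG_1Y,Y)+o(1).
\]
With $v_i=G_i^\al Y$, formula (\ref{rank}) gives
\[
(BG_1Y,Y)=\frac{(B^\al G_1^\al Y,Y)}{A_1}-\frac{\Tr\big([Y]^T[v_2][v_1]^T[v_2]\big)}{A_1A_2}.
\]
Partial transposition preserves $|\cdot|$. So the first numerator is bounded in $L^2$ by (\ref{cov}) and has mean $\tau_n+o(1)$. The second is bounded and tends to $f_1f_2^2$ in probability, by Lemma \ref{l:ent}(i). Since $z_1-c/(1+f_1)=-1/f_1$, we obtain
\[
\tau_n\to f_1f_2+cb_1b_2 .
\]

Now $\sum_SG_{2,S}$ is the average of the $2^k$ partial transposes of $G_2$, two of which equal $G_2$. Multiply by $G_1$ and take $N^{-1}\E\Tr$. The term $S=\emptyset$ tends to $f_1f_2$, and the proper terms tend to zero. Hence the full set contributes
\[
2\Big(\frac{f_1-f_2}{z_1-z_2}-f_1f_2\Big)+(2^k-2)cb_1b_2+o(1).
\]
It remains to add the contributions, using (\ref{alg}), $cb_1b_2=f_1f_2\zeta_1\zeta_2$ and $\sum_{S\text{ proper}}2^{|S|}=3^k-2^k-1$.
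\end{proof}

\section{Proof of Theorem \ref{t1} and Theorem \ref{t2}(iii)}

We first construct the measures that realise the deviations.

\begin{lem}\label{l:Q}
Let $\sigma=\sigma_n<1$ be bounded away from zero, with $n(1-\sigma)\to\infty$. There are measures $\Q$ on $\Omega$ with $\Ent\Q\le-mn\log\sigma$ such that, for every $\varphi$ satisfying Condition A,
\[
F=\E F-N\big(H(1)-H(\sigma)\big)+o\big(N(1-\sigma)\big)\quad\text{in }\Q\text{-probability}.
\]
\end{lem}

\begin{proof}
Put $T=N(1-\sigma)$. Choose integers $r\to\infty$ with $r=o(n(1-\sigma))$, and a projection $P$ of rank $r$ in $\R^n$. Define $D>0$ by
\[
D^2=I+(\sigma^{-2}-1)\frac nrP .
\]
Take a sample $\tilde X$ from $\PP$ and replace each first factor $\y$ by $D\y/|D\y|$. Let $\Q$ be the resulting law. The density of the new factor at the point $D\y/|D\y|$ is $|D\y|^n/\det D$. Since $\det D\ge1$ and $\E|D\y|^2=\sigma^{-2}$, Jensen's inequality gives the entropy bound.

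Let $R$ be the diagonal matrix with entries $R_\al=1/|D\tilde\y_\al^{(1)}|\le1$. Since $(n/r)|P\y|^2$ has mean one and variance at most $2/r$,
\[
\E\sum_\al|R_\al^2-\sigma^2|\lesssim T/\sqrt r .
\]
The function $\Tr\varphi$ is $\sup|\varphi'|$-Lipschitz in the trace norm. Hence $F(\tilde XR)-F(\sigma\tilde X)=o(T)$ in $L^1$.

The new matrix is $X=(D\otimes I)\tilde XR$. The difference $X^TX-R\tilde X^T\tilde XR$ is nonnegative, has rank at most $rN/n=o(T)$, and has expected trace $O(T)$. On $[0,\infty)$, write $\varphi$ as the sum of a function of bounded variation and an $\eps$-Lipschitz function. Use interlacing for the first part and the trace norm bound for the second. As $\eps$ is arbitrary, $F(X)-F(\tilde XR)=o(T)$ in $L^1$.

Finally,
\[
F(\tilde X)-F(\sigma\tilde X)=\int_\sigma^12s\Tr\tilde M\varphi'(s^2\tilde M)\,ds=N(H(1)-H(\sigma))+o(T)
\]
in $L^1$. Here we used that $\nu_n\to\nu$, that the means of $\nu_n$ are bounded, and that $\varphi'$ vanishes at infinity. Since $\V F=O(1)$, the lemma follows.
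\end{proof}

\noindent\textbf{Lower bounds.} For every event $\mathcal A$,
\begin{equation}\label{change}
\log\PP(\mathcal A)\ge-\frac{\Ent\Q+\log2}{\Q(\mathcal A)} .
\end{equation}
For a fixed parameter $\sigma_1$, Lemma \ref{l:Q} shows that $\nu_n\to\nu^{\sigma_1}$ in $\Q$-probability. This gives the lower bound in Theorem \ref{t1}(iii). The means of $\nu_n$ are bounded, so $F/N\to H(\sigma_1)$ for every continuous $\varphi(x)=o(x)$.

In Theorem \ref{t1}, $H$ is convex and nondecreasing and $H(\sigma)>H(0)$. Thus $H(\sigma_1)-H(\sigma)$ has the sign of $\sigma_1-\sigma$. Letting $\sigma_1\uparrow\sigma$ in (\ref{change}) gives the lower bound in (i).

In Theorem \ref{t2}(iii), convexity and $V>0$ imply $H'(1)=2\int x\varphi'd\nu>0$. Apply Lemma \ref{l:Q} and (\ref{change}) with $1-\sigma=(1+\eps)t/(NH'(1))$, and let $\eps\downarrow0$. This gives the lower bound there.

\medskip\noindent\textbf{Upper bound in Theorem \ref{t1}(i).} Let $\mathcal A$ be the event in question, and write $\PP(\mathcal A)=e^{-mn\omega}$. The measure $\PP(\cdot\,|\mathcal A)$ is even and has entropy $mn\omega$. Couple $X\sim\PP(\cdot\,|\mathcal A)$ with $\tilde X\sim\PP$ by Lemma \ref{l:tr}(i). Inner products multiply under tensor products, so
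\begin{equation}\label{cost}
\E\sum_\al\ell_\al\le m\omega,\qquad\ell_\al=-\log(Y_\al,\tilde Y_\al).
\end{equation}
By Jensen's inequality, $\E\sum_\al(Y_\al,\tilde Y_\al)\ge me^{-\omega}$.

Fix $\sigma_1\in(\sigma,1)$. Choose a smooth even convex $h_1\le h$, affine for large $|s|$, whose function $H_1$ satisfies $H_1(\sigma_1)>H(\sigma)$. To obtain it, continue $h$ linearly beyond a large point, mollify, and subtract a small constant. Let $\varphi_1$ and $F_1$ correspond to $h_1$. By convexity,
\[
F_1(X)\ge F_1(\sigma_1\tilde X)+\sum_\al(p_\al,Y_\al-\sigma_1\tilde Y_\al),\qquad p_\al=2\sigma_1\varphi_1'(\sigma_1^2\tilde M)\tilde Y_\al .
\]
Lemma \ref{l:ent}(ii) gives $\E\|p_\al-\mu\tilde Y_\al\|_\vee\to0$, where $\mu=H_1'(\sigma_1)/c\ge0$. Both $Y_\al$ and $\tilde Y_\al$ are product vectors. So, however $X$ depends on $\tilde X$, we may replace $p_\al$ by $\mu\tilde Y_\al$ at a total expected cost $o(N)$. Taking expectations,
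\[
NH(\sigma)\ge NH_1(\sigma_1)+\mu m(e^{-\omega}-\sigma_1)-o(N).
\]
This forces $e^{-\omega}<\sigma_1$ for large $n$. Letting $\sigma_1\downarrow\sigma$ completes the proof of (i).

\medskip\noindent\textbf{Parts (ii) and (iii) of Theorem \ref{t1}.} The integral of $\sqrt x$ is weakly continuous on measures with bounded means. So the upper bound in (iii) follows from (i) with $h(s)=|s|$.

For (ii), take $\chi\in C_c^\infty(\R)$. For small $\eps>0$, the functions $h(s)\pm\eps\chi(s^2)$ satisfy the assumptions of (i). Let $F_\pm$, $H_\pm$ correspond to them. By (i), for $\sigma_1<\sigma$ close to $\sigma$, the events $\{F_\pm\le NH_\pm(\sigma_1)\}$ have probability $o(\PP(\mathcal A))$. Hence, with conditional probability tending to one,
\[
\pm\eps\int\chi\,d\nu_n\ge H_\pm(\sigma_1)-H(\sigma).
\]
As $\sigma_1\uparrow\sigma$, the right side tends to $\pm\eps\int\chi\,d\nu^\sigma$. This proves (ii).

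\medskip\noindent\textbf{Upper bound in Theorem \ref{t2}(iii).} Use the coupling (\ref{cost}) for $\mathcal A=\{F^\circ\le-t\}$. The lower bound already proved gives $m\omega\lesssim t$. Put
\[
p_\al=2\varphi'(\tilde M)\tilde Y_\al,\qquad\mu=H'(1)/c,\qquad\delta_\al=\|p_\al-\mu\tilde Y_\al\|_\vee .
\]
Write each factor of $Y_\al$ as $\cos\vartheta_j\,\tilde\y_\al^{(j)}+\sin\vartheta_j\,u_j$, with a unit vector $u_j\perp\tilde\y_\al^{(j)}$. Then $\sum_j\vartheta_j^2\le2\ell_\al$. Expanding the tensor product, we see that $Y_\al-\tilde Y_\al$ is the sum of three terms:
\begin{itemize}
\item the vector $(e^{-\ell_\al}-1)\tilde Y_\al$;
\item a tangent vector of length $O(\sqrt{\ell_\al})$;
\item a combination of at most $2^k$ product vectors orthogonal to $\tilde Y_\al$, with coefficients $O(\min(\ell_\al,1))$.
\end{itemize}
Therefore, for every $\eps>0$,
\[
(p_\al,Y_\al-\tilde Y_\al)\ge-(\mu+C\eps)\ell_\al-C|\nabla_\al F(\tilde X)|\sqrt{\ell_\al}-C\,\mathbf 1_{\delta_\al>\eps} .
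\]
By convexity, the sum of the left sides is at most $F(X)-F(\tilde X)$, whose mean is at most $-t$. Lemmas \ref{l:grad} and \ref{l:ent}(ii) now give
\[
t\le(\mu+C\eps)m\omega+C\sqrt{n\,m\omega}+C_\eps N/n .
\]
The last two terms are $o(t)$, since $t\gg N/n\ge n$. Thus $mn\omega\ge(1-o(1))\,cnt/H'(1)$, as required.\qed

\section{Proof of Theorem \ref{t2}(i) and (ii)}

We will show that if $|\lambda|\to\infty$ and $\lambda/n\to\theta$, with $|\theta|<\theta_0$ and $2|a_2\theta|<1$, then
\begin{equation}\label{goal}
\lambda^{-2}\log\E e^{\lambda F^\circ}\to\Lambda(\theta)/\theta^2 .
\end{equation}
At $\theta=0$ the right side is understood as $V/2$.

This suffices. The function $\Lambda$ is smooth near zero, with $\Lambda'(0)=0$ and $\Lambda''(0)=V>0$. Taking $\lambda$ proportional to $t$ in (\ref{goal}) gives (i) by the G\"artner--Ellis theorem \cite{DZ}. Taking $\lambda=\theta n$ gives (ii), since for a slope $s=\Lambda'(\theta)$ that argument uses the limit only near $\theta$.

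Differentiating along a segment of test functions and using (\ref{resp}), we see that the left side of (\ref{goal}) is locally Lipschitz in $\varphi$ for $\|\cdot\|$, uniformly in $n$. The right side is continuous in $\varphi$. So we may assume that $\varphi$ has the form (\ref{logs}). An index $l$ will denote a value at $z_l$.

\medskip\noindent\textbf{Step 1: the mean of the quadratic forms.} We claim that for $S\ne\emptyset$
\begin{equation}\label{meanZ}
\E_\lambda Z_S(z)=\frac\lambda N\Big(\frac2{n+2}\Big)^{|S|}\sum_l\frac{c_l}{1+f_l}\,\E_\lambda\Tr G_S(z)G_S(z_l)+o\Big(\frac\lambda N\Big).
\end{equation}
Integration by parts in the factors of $Y$, together with (\ref{gradF}), gives
\[
\E_\lambda Z_S=\frac\lambda{2n|S|}\sum_lc_l\,\E_\lambda\frac{\Gamma_l}{A_l},\qquad\Gamma_l=\big(\nabla_\al Z_S(z),\nabla_\al Z(z_l)\big).
\]
By Lemma \ref{l:cav}, $\Gamma_l=O_*(n/N)$, so $A_l$ can be replaced by $1+f_l$. Also $\E_\al\Gamma_l=2n|S|\,\E_\al Z_S(z)Z(z_l)$, which is given by (\ref{cov}). In the resulting trace we can replace $G^\al$ by $G$ with an error $O(n^{|S|/2})$. It remains to show that $\E_\lambda\Gamma_l=\bar\E\Gamma_l+o(n/N)$. By Lemma \ref{l:cav}, this follows from
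\begin{equation}\label{varG}
\bar\E|\Gamma_l-\bar\E\Gamma_l|^2\lesssim n/N^2 .
\end{equation}

To prove (\ref{varG}), we may by invariance evaluate the gradients at the fixed point $e$. The function $Z_S$ is obtained from $(G^\al Y,Y)$ by averaging over the factors outside $S$ and centering in the factors in $S$. Hence $\Gamma_l$ is a deterministic signed mixture, of bounded total mass, of variables
\[
\Theta^\al=\big(J_1^TG^\al(z)e',\ J_2^TG^\al(z_l)e\big).
\]
Here $e'$ is a product vector with the same $j$th factor $e_j$ as $e$. The isometries $J_1$ and $J_2$ insert a vector of $e_j^\perp$ in place of that factor in $e'$ and $e$, respectively.

By invariance and Lemma \ref{l:cav}, both vectors in $\Theta^\al$ are $O_*(\sqrt{n/N})$. Let $\Theta$ be the same expression with $G$ in place of $G^\al$. By (\ref{probe}), each vector changes by $O_*(\sqrt n/N)$, so $\Theta-\Theta^\al=O_*(nN^{-3/2})$. Now apply (\ref{probe}) also to the functional $u\mapsto(J_1^Tu,J_2^TG^\al(z_l)e)$ and to its counterpart for the second vector. This gives
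\[
\partial\Theta=O_*\big(\sqrt n\,N^{-3/2}+nN^{-2}\big).
\]
By (\ref{poin}), the variances of $\Theta$ and of $\Theta^\al$ under $\PP_\lambda$ are $O(n/N^2)$. The variable $\Theta^\al$ has the same law under $\bar\PP$, so Minkowski's inequality proves (\ref{varG}).

\medskip\noindent\textbf{Step 2: the limit of $q_n$.} Let $S=\{1\}$. We have
\[
\E_\lambda\Tr G_SM_S=m\E_\lambda(G_SY,Y)=m\E_\lambda Z_S+m\E_\lambda\Tr(G-G^\al)_S(YY^T)_S .
\]
We evaluate each term by Lemma \ref{l:K}(i). The left side is $bcnq_n+o(n)$. The last term is $bcn+o(n)$, because $|(YY^T)_S|^2=(n-1)/N$. By (\ref{cheb}),
\[
\sum_l\frac{c_lb_l}{1+f_l}=-\frac1c\sum_lc_l\zeta_l^2=\frac{a_2}c ,
\]
so (\ref{meanZ}) gives $m\E_\lambda Z_S=2\lambda a_2bcq_n+o(n)$. Dividing by $bcn$, we obtain
\[
q_n\to q=\frac1{1-2a_2\theta},\qquad\kappa_n\to\kappa=3^k-3+2k(q-1).
\]

\medskip\noindent\textbf{Step 3: the shift of the resolvent trace.} The resolvent identity and (\ref{rank}) give
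\[
z\,\E_\lambda\Tr G=m-N-m\E_\lambda A^{-1} .
\]
We have $A-1-f_n=Z+g^\al-f_n$, and its second moment is $O(1/N)$ by Lemma \ref{l:cav} and (\ref{g}). Expand $A^{-1}$ to first order about $1+f_n$, and subtract the same equation for $\lambda=0$. Using $\E Z=0$ and $g-g^\al=O(1/N)$, we get
\[
\Big(z-\frac{m/N}{(1+f_n)^2}\Big)\big(\E_\lambda\Tr G-\E\Tr G\big)=\frac{m\E_\lambda Z}{(1+f_n)^2}+O(1).
\]
Now sum (\ref{meanZ}) over $S$ and apply Lemma \ref{l:K}(ii). By (\ref{alg}), $w'=f'/(1+f)^2$ and (\ref{cheb}),
\begin{align*}
\frac{\E_\lambda\Tr G-\E\Tr G}\lambda
&\to-\zeta'\sum_lc_l\zeta_l\Big(\frac{2\zeta\zeta_l}{1-\zeta\zeta_l}+\kappa\zeta\zeta_l\Big)\\
&=\frac12\sum_{j\ge2}ja_j[\varphi]a_j[r_z]+\frac\kappa2a_2[\varphi]a_2[r_z].
\end{align*}
By (\ref{resp}) and approximation, we may replace $r_z$ here by $\varphi$. Thus
\[
\frac{\E_\lambda F-\E F}\lambda\to V+k(q-1)a_2^2=\frac{\Lambda'(\theta)}\theta .
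\]
Finally,
\[
\lambda^{-2}\log\E e^{\lambda F^\circ}=\int_0^1\frac{\E_{u\lambda}F-\E F}\lambda\,du .
\]
The integrand is bounded by (\ref{resp}). It tends to $\Lambda'(u\theta)/\theta$, understood as $uV$ when $\theta=0$. This proves (\ref{goal}).\qed

\section{Proof of Theorem \ref{t3}}

The upper bound follows from (\ref{lap}) and Chebyshev's inequality, optimised over $|\lambda|\le\theta_0n$.

The lower bound for $C\le t\le s_0n/2$ follows from Theorem \ref{t2}(i) and (ii). Indeed, a sequence of counterexamples would have $t\to\infty$ and a subsequence along which $t/n$ converges. It remains to prove the lower bound $e^{-Cnt}$ for $s_0n/2\le t\le N/C$. We do this by arranging some of the samples in correlated triples.

For $|u|<\min(1,\sqrt c)$, define
\[
\Phi(u)=\frac12\sum_{j\ge1}a_j\Big(\frac u{\sqrt c}\Big)^j .
\]
Since $V>0$, this function is not linear. By Cauchy's functional equation there are small $u_1,u_2,u_3$ with
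\[
u_1+u_2+u_3=0,\qquad\delta:=\sum_i\Phi(u_i)\ne0 .
\]
By the Schur--Horn theorem, there are three unit vectors in $\R^3\subset\R^n$ whose Gram matrix has eigenvalues $1+u_i$. Rotate them by a common Haar orthogonal matrix, and tensor them with one common product of $k-1$ independent uniform factors. We call the result a \emph{triple}. Its contribution to $M$ is $\sum_i(1+u_i)E_iE_i^T$, where the $E_i$ are orthonormal and each is a uniform product vector.

Starting from $\tilde X\sim\PP$, replace $3r$ samples by $r$ independent triples, one triple at a time. We claim that each step changes the mean of $F$ by $\delta+o(1)$, uniformly as $n\to\infty$ and $r/N\to0$.

Let $G'$ be the resolvent of the sum of the $m-3$ terms not involved in the step. It is independent of the $E_i$. It differs by a bounded matrix of rank $O(r)$ from the resolvent of a copy of $M$ which is also independent of them. By (\ref{hyp}) and Lemma \ref{l:ent}(i), $(G'E_i,E_j)\to f\delta_{ij}$ in $L^2$. By Cauchy's formula, the derivatives in $z$ converge as well. Adding the triple changes the resolvent trace by the bounded quantity
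\[
-\partial_z\log\det\big(\delta_{ij}+(1+u_i)(G'E_i,E_j)\big)\to-\sum_i\partial_z\log\big(1+(1+u_i)f\big).
\]
For the three original samples, which are asymptotically orthogonal, the same holds with $u_i=0$. The difference of the limits is $-\sum_i\partial_z\log(1+u_iw)$. By (\ref{cheb}), this is the claim for $\varphi=r_z$. It extends to our $\varphi$ by approximation, because one step changes $F$ by at most $6\sup|\varphi'|$.

Hence there is $\eps>0$ such that, for large $n$ and $r\le\eps N$, the mean changes by at least $3|\delta|r/4$ in absolute value.

Now move each of the $3kr$ new factors independently to a uniform point of the spherical cap of radius $\eta$ around it. For a small fixed $\eta$, the trace norm bound shows that this changes $F$ by at most $|\delta|r/4$. Such a cap has measure at least $e^{-Cn}$. Therefore the law $\Q$ of the resulting matrix $X$ satisfies
\[
\Q\le e^{Crn}\PP .
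\]

The variable $F(X)-F(\tilde X)$ is bounded by $6r\sup|\varphi'|$, and its mean has absolute value at least $|\delta|r/2$. So its absolute value exceeds $|\delta|r/4$ with probability bounded away from zero. Take $r=\lceil8t/|\delta|\rceil$, which is at most $\eps N$ when $t\le N/C$. Since $\V F=O(1)$ and $t\to\infty$, the probability $\Q\{|F-\E F|\ge t\}$ is bounded away from zero. Thus $\PP\{|F^\circ|\ge t\}\ge e^{-Cnt}$.\qed

\end{document}
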